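# STRONG CONVERGENCE OF ONLINE BACKPROPAGATION TO ZERO-ERROR WEIGHTS FOR ARBITRARY ORDERS AND WITHOUT DECAY OF THE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online gradient method for feedforward networks with piecewise analytic activations, such as the logistic function, tanh and ReLU. We prove that the whole weight sequence converges as soon as one of its accumulation points has zero training error. The patterns may be presented in any order. The learning rates need only stay below the classical stability bound of the linear theory, and this bound cannot be raised. They may be constant, irregular or arbitrarily slowly decreasing. Boundedness of the weights is a conclusion, and the limit may be an arbitrarily degenerate point of a singular set of minimizers. As a consequence, the strong convergence theorem of Marakhimov and Khudaybergenov holds for continuously differentiable activations of this class with all vanishing, nonsummable learning rates, and with its assumption on the stationary set imposed only where the error is positive. For logistic networks with nonvanishing rates we obtain a necessary and sufficient condition for strong convergence.

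**Keywords:** neural networks, backpropagation method, online gradient, weak convergence, strong convergence, subanalytic sets.

**Mathematics Subject Classification (2020):** 68T07, 90C26, 32B20.

## Introduction

In online backpropagation the weights are corrected after every training pattern. The patterns are usually presented in a fixed order (OGM-F), in a new random order in each cycle (OGM-SS), or by independent random draws (OGM-CS). Weak convergence means that the gradient of the error tends to zero. Strong convergence means that the weights have a limit.

Marakhimov and Khudaybergenov [1], extending [2], proved both properties for OGM-F and OGM-SS in networks with two hidden layers. They assume bounded weights and learning rates with $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. (The second condition is misprinted in their assumption (A2).) For strong convergence they add assumption (A4): no coordinate projection of the stationary set contains an interval. This excludes the usual situation of a network that can fit its data, since the zero-error weights then typically form a set of positive dimension.

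Later work replaced (A4) by geometric properties of the error function. Li, Milzarek and Qiu [3] proved strong convergence under the Kurdyka–Łojasiewicz inequality, and in [4] boundedness was weakened to the existence of an accumulation point. For rates $m^{-\gamma}$, both results need $\gamma>1/2$. For nonsmooth functions, Lai and Song [5] and Chzhen and Schechtman [6] proved convergence of bounded subgradient sequences with rates of order $1/m$. Kong [7] showed that stochastic training can fail to converge when the rates decrease slowly. He noted that his example does not cover noise that vanishes on the stationary set.

Results for rates that do not decrease concern this last case, and they rely on further structure. Examples are:

- linearity, as in the theorem of Amemiya and Ando [8] on products of projections in an arbitrary order;
- a bound of each pattern gradient by a multiple of the full gradient [9];
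- the tangential cone condition [10];
- a Jacobian of full rank [11];
- the Polyak–Łojasiewicz inequality [12].

All of these fail at the origin already for the two residuals $w_2-w_1^2$ and $w_2+w_1^2$. Degenerate zeros are common in networks with redundant neurons.

The aim of this paper is to show that no such structure is needed. Near any zero-error point, online backpropagation satisfies the basic distance estimate of the linear theory up to a factor $1+o(1)$. This holds uniformly over all orders and all rates below the stability bound. To our knowledge, the resulting convergence theorem is new even for logistic networks trained in a fixed order with a small constant rate.

Section 1 describes the network and Section 2 the training methods. The theorems are stated in Section 3 and proved in Section 4. Section 5 contains conclusions.

## 1 Problem statement

Consider a network with $s$ inputs, hidden layers of $p$ and $n$ neurons, and one output. The training set is $\{x^j,O^j\}_{j=1}^J\subset\mathbb R^s\times\mathbb R$. The matrices $V\in\mathbb R^{p\times s}$, $B\in\mathbb R^{n\times p}$ and the vector $d\in\mathbb R^n$ are collected in $w\in\mathbb R^N$, where $N=p(s+n)+n$.

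Let $g,h,f$ be the activations of the first hidden, second hidden and output layers. Let $G$ and $H$ apply $g$ and $h$ to each coordinate. The outputs and errors are

$$y^j(w)=f\big(d\cdot H(B\,G(Vx^j))\big),\qquad E_j(w)=\tfrac12\big(y^j(w)-O^j\big)^2,\qquad E=\sum_{j=1}^JE_j. \tag{1}$$

Let $Y_j(w)$ be the gradient of $y^j$ as computed by backpropagation, that is, by the formal chain rule. At a point where an activation has no derivative, an arbitrary fixed number is used in its place. Put

$$D_j(w)=\big(y^j(w)-O^j\big)Y_j(w),\qquad E_w(w)=\sum_{j=1}^JD_j(w). \tag{2}$$

For differentiable activations these are the gradients of $E_j$ and $E$. With the Euclidean norm, define

$$\Lambda(z)=\max_{j}\ \lim_{r\to0}\ \sup_{\|w-z\|\le r}\|Y_j(w)\|^2. \tag{3}$$

For $C^1$ activations, $\Lambda(z)=\max_j\|\nabla y^j(z)\|^2$.

## 2 Approaches to online training

We treat all approaches together. Given $w^0$, indices $j_k\in\{1,\dots,J\}$ and rates $\eta_k\ge0$, let

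$$w^{k+1}=w^k-\eta_kD_{j_k}(w^k),\qquad k=0,1,\dots \tag{4}$$

In OGM-SS, the indices $j_{mJ},\dots,j_{mJ+J-1}$ of each cycle form a permutation of $1,\dots,J$, and the rate is constant within the cycle. In OGM-F, the permutation is also the same in every cycle. In OGM-CS, the indices are drawn independently.

All statements below are deterministic and apply to every realization. In Theorems 1 and 2, the indices and rates may depend on the weights in any way.

## 3 Main results

We use the following assumptions.

**(B1)** Each of $f,g,h$ is continuous and piecewise analytic. That is, a locally finite set of break points divides $\mathbb R$ into closed intervals, and on each interval the function agrees with a function analytic in a neighbourhood of that interval.

**(B2)** The sequence $\{w^k\}$ has an accumulation point $w^*$ with $E(w^*)=0$.

**(B3)** The rates are bounded, and $\Lambda(w^*)\limsup_{k\to\infty}\eta_k<2$.

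Condition (B3) holds automatically if $\eta_k\to0$.

**Theorem 1.** *Let (B1)–(B3) hold. Then, for any order of the patterns, the sequence (4) satisfies*

$$\lim_{k\to\infty}\|E_w(w^k)\|=0,\qquad \lim_{k\to\infty}w^k=w^*,\qquad \sum_{k=0}^\infty\eta_kE_{j_k}(w^k)<\infty. \tag{5}$$

Theorem 1 follows from an estimate that assumes nothing about the later course of training.

**Theorem 2.** *Let (B1) hold, and let $E(z)=0$, $\bar\eta>0$ and $0<\theta<1-\bar\eta\Lambda(z)/2$. There are $r_0\in(0,1)$ and $C>0$ with the following property. If $r=\|w^0-z\|\in(0,r_0]$, then for any order, any rates in $[0,\bar\eta]$ and all $k$,*

$$\|w^k-z\|^2+4\theta\sum_{i<k}\eta_iE_{j_i}(w^i)\le\Big(1+\frac{C}{\log(1/r)}\Big)r^2. \tag{6}$$

*Moreover, $w^k$ converges. At the limit, $E_j=0$ for every $j$ such that $\sum_{k:\,j_k=j}\eta_k=\infty$.*

The next theorem puts the result in the form of [1, Theorem 1].

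**Theorem 3.** *Let the activations be $C^1$ and satisfy (B1). Let $\{w^k\}$ be generated by OGM-F or OGM-SS and stay in a compact set $\Omega$.*

*(a) Suppose that $\eta_k\to0$ and $\sum\eta_k=\infty$. Then $\|E_w(w^k)\|\to0$. The weights converge if no coordinate projection of*

$$\Omega_0^+=\{w\in\Omega:\ E_w(w)=0,\ E(w)>0\}$$

*contains a nontrivial interval.*

*(b) Suppose that $f'$ and $h$ have no zeros, as in logistic networks, and that $0<\limsup\eta_k<2/\max_\Omega\Lambda$. Then the weights converge if and only if $\liminf E(w^k)=0$.*

We add four remarks.

(1) The inequality in (B3) cannot be replaced by $\le2$. Take $J=n=1$, $f(t)=t$, $h\equiv1$ and $O^1=0$. Then $\Lambda=1$ and $d^{k+1}=(1-\eta_k)d^k$. Start from $d^0=1$. For $\nu=1,2,\dots$, use $\eta_k=1/2$ until $|d^k|<1/\nu$, and then use $\eta_k=2+1/k$ until $|d^k|>1$. Then (B2) holds and $\limsup\eta_k=2$, but $d^k$ diverges.

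(2) The zero set of $E$ may be singular. For the tanh network with $s=p=n=1$, nonzero inputs and zero targets, it consists of three coordinate planes. All $Y_j$ vanish on the axes.

(3) Convergence is guaranteed once the error is small at a single step. Let $K$ be compact and $\bar\eta\max_K\Lambda<2$. The open balls supplied by Theorem 2 cover the zeros of $E$ in $K$, and $E$ is bounded below by some $\varepsilon>0$ on the rest of $K$. Hence a run with rates at most $\bar\eta$ converges if it ever visits $\{w\in K:E(w)<\varepsilon\}$.

(4) The proofs of Theorems 1 and 2 use the architecture only through Lemma 3. These theorems therefore hold for any number of hidden layers, with or without biases.

## 4 Proofs

Section 4.1 collects geometric tools. In Section 4.2 we prove an approximate balance law for the function

$$\psi(t)=t\log(1/t),\qquad\psi(0)=0.$$

The theorems are deduced from it in Sections 4.3 and 4.4. The letter $C$ denotes constants that may change from line to line. In Sections 4.1–4.3 they never depend on the order of the patterns or on the number of steps.

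Lipschitz stratifications, and projections of the iterates onto strata, were used for subgradient methods in [5, 6]. Comparing a function with its derivative along arcs is a classical device in the study of analytic gradients; see [13].

### 4.1 Auxiliary lemmas

*Definable* means globally subanalytic. We use the following standard facts [14]:

- Definable sets are closed under Boolean operations, products and projections.
- They admit finite $C^1$ cell decompositions and definable selections.
- A definable function of one small positive variable has a convergent Puiseux expansion.

An *arc* in a definable set is a definable map from an interval $0<t<t_0$ into the set. We shrink $t_0$ freely, and all asymptotic notation along arcs refers to $t\to0$. Put $\partial=t\,d/dt$. If $\sigma(t)\sim ct^q$ with $c>0$, write $\operatorname{ord}\sigma=q$. Termwise differentiation of Puiseux series shows that, for definable $F$ and $\sigma>0$,

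$$F=O(\sigma)\quad\Longrightarrow\quad\partial F=(\operatorname{ord}\sigma)F+o(\sigma). \tag{7}$$

A *stratification* is a finite partition into connected definable $C^1$ manifolds, called strata. It is *compatible* with a set if that set is a union of strata. We write $S^i$ for the union of the strata of dimension at most $i$. A vector field on a subset is *tangent* if its value at each point is tangent to the stratum through that point.

We need two published results. The first is the existence of Lipschitz stratifications in the sense of Mostowski, in its vector field form.

**Lemma 1** (Parusiński [15, 16]). *Let $X$ be a compact definable set, and let finitely many definable subsets be given, one of which is a point. There are a compatible stratification of $X$, with all $S^i$ closed, and a constant $C$ with the following property. If $i\ge1$ and $S^{i-1}\subset W\subset S^i$, then every tangent Lipschitz field $U$ on $W$ extends to a tangent field on $X$ with Lipschitz constant at most $C\operatorname{Lip}U$.*

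**Lemma 2** (Hironaka; see [17]). *Every compact definable set is the image of a compact real analytic manifold under an analytic map. Further, let finitely many analytic functions, none identically zero, be given on a compact connected real analytic manifold. After composition with a surjective analytic map from another compact real analytic manifold, they all become monomials times nonvanishing analytic functions in suitable local coordinates around each point.*

The next lemma is a form of the chain rule for backpropagation studied by Bolte and Pauwels [18].

**Lemma 3.** *Let (B1) hold and let $K\subset\mathbb R^N$ be a closed ball. On $K$, the functions $y^j$ and $E_j$ are Lipschitz and definable, and the maps $Y_j$ are bounded and definable. Moreover, $K$ has a finite partition into definable regions such that*

$$\frac d{dt}E_j(w(t))=D_j(w(t))\cdot w'(t)$$

*along every $C^1$ curve contained in one region.*

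*Proof.* For $w\in K$ the activations are evaluated on compact intervals. There they are Lipschitz and definable, and their formal derivatives are bounded and definable. This gives the first assertion.

Define a region by specifying, for each pattern and each neuron, either the break point at which the input of the neuron lies, or the open interval between break points that contains it. Along a $C^1$ curve in one region, each such input either is constant or stays where the activation is analytic. In both cases the formal chain rule is correct for that neuron. Induction over the layers completes the proof. □

The following estimate is of the type used in [16]. We derive it from Lemma 1.

**Lemma 4.** *Let (B1) hold, let $K$ be a closed ball and let $z\in K$. There is a stratification of $K$, with $\{z\}$ as a stratum, such that every tangent Lipschitz field $U$ on $K$ satisfies*

$$|U(w)\cdot D_j(w)|\le C\,(\operatorname{Lip}U)\,E_j(w),\qquad w\in K,\quad 1\le j\le J. \tag{8}$$

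*Proof.* By passing to a common refinement, it suffices to treat one $j$. Let $\hat X\subset\mathbb R^{N+1}$ be the union of $K\times\{0\}$ and the graph of $E_j$ over $K$. Apply Lemma 1 to $\hat X$, these two subsets and the point $(z,0)$.

Each stratum lies in the graph of a Lipschitz function. So the projection $\operatorname{pr}$ to $\mathbb R^N$ maps it diffeomorphically onto its image, and $\|\zeta\|\le C\|\operatorname{pr}\zeta\|$ for its tangent vectors. Stratify $K$ compatibly with all these images and with the regions of Lemma 3. Let $U$ be tangent to this stratification, and put $L=\operatorname{Lip}U$.

We claim that for each $\hat w\in\hat X$ lying over $w$, there is a tangent $CL$-Lipschitz field $\hat U$ on $\hat X$ with $\operatorname{pr}\hat U(\hat w)=U(w)$. We use induction on the dimension $i$ of the stratum of $\hat w$. If $i=0$, then $U(w)=0$, and we take $\hat U=0$.

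If $i\ge1$, let $\hat w_1$ be a point of $S^{i-1}$ nearest to $\hat w$, and let $\hat U_1$ be the field already obtained for $\hat w_1$. Then

$$\|U(w)-\operatorname{pr}\hat U_1(\hat w)\|\le CL\|\hat w-\hat w_1\|.$$

The vector on the left is the projection of a tangent vector $\zeta$ at $\hat w$. Hence the field equal to $\zeta$ at $\hat w$ and to zero on $S^{i-1}$ is $CL$-Lipschitz. Extend it by Lemma 1 and add $\hat U_1$. This proves the claim.

Now take $\hat w=(w,E_j(w))$. By Lemma 3, the last coordinate of $\hat U(\hat w)$ is $U(w)\cdot D_j(w)$. The last coordinate of $\hat U(w,0)$ is zero. The two points are at distance $E_j(w)$, so (8) follows. □

The next lemma converts information along arcs into a uniform bound.

**Lemma 5.** *Let $\beta_l$ and $c_l>0$ be finitely many bounded definable functions on a definable set $P$. Suppose that*

$$\sum_l\Big(\lim_{t\to0}\beta_l\Big)\operatorname{ord}c_l=0 \tag{9}$$

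*along every arc in $P$. Then $\sum_l\beta_l\log(1/c_l)$ is bounded on $P$.*

*Proof.* Let $Q$ be the closure of the image of $P$ under the map $(\beta_l,c_l)_l$. Regard $\beta_l$ and $c_l$ as coordinates on the compact set $Q$.

Consider an arc in $Q$ on which all $c_l$ are positive. By definable selection, for every integer $q$ it lies within $t^q$ of the image of an arc in $P$. For large $q$ the two arcs have the same limits of $\beta_l$ and the same orders of $c_l$. Thus (9) holds along the arc in $Q$.

Parametrize $Q$ by Lemma 2, and discard the components on which some $c_l$ vanishes identically. The remaining components still cover the image of $P$. Apply the second part of Lemma 2 to the functions $c_l$ on them. In local coordinates $\tau$, each $c_l$ is a nonvanishing analytic function times $\prod_i\tau_i^{q_{li}}$. At points where all $c_l>0$, we obtain locally

$$\sum_l\beta_l\log\frac1{c_l}=\sum_iF_i(\tau)\log\frac1{|\tau_i|}+O(1),\qquad F_i=\sum_lq_{li}\beta_l.$$

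Here indices $i$ for which all $q_{li}=0$ are omitted.

Apply (9) to the arc on which $\tau_i=t$ and the other coordinates are fixed and nonzero. Together with continuity, this gives $F_i=0$ on $\{\tau_i=0\}$. Since $F_i$ is analytic, $F_i=O(|\tau_i|)$ locally. So the sum is locally bounded, and compactness completes the proof. □

### 4.2 A logarithmic balance law

For arcs $a,b$ in $\mathbb R^N$ put

$$\Theta(a,b)=\tfrac12(\partial a+\partial b)\cdot(b-a)=\partial a\cdot(b-a)+\tfrac14\partial\|b-a\|^2. \tag{10}$$

Then $\Theta(b,a)=-\Theta(a,b)$. Direct expansion gives

$$\Theta(a,b)+\Theta(b,c)-\Theta(a,c)=\tfrac12\big[\partial(b-a)\cdot(c-b)-\partial(c-b)\cdot(b-a)\big].$$

If $b-a$ and $c-b$ are $O(\sqrt\omega)$ for a definable $\omega>0$, then (7) with $\sigma=\sqrt\omega$ yields

$$\Theta(a,b)+\Theta(b,c)=\Theta(a,c)+o(\omega). \tag{11}$$

We now isolate the properties of a training step that survive when many steps are merged into one.

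Let $X\subset\mathbb R^N$ be compact and definable, and fix $z\in X$. A *step family* on $X$ consists of a definable parameter set $P$ and the following definable functions on $P$:

- an initial point $u\in X$ and a final point $u'\in X$, with $\Delta=u'-u$;
- a *cost* $\omega>0$;
- finitely many *pairs* $(\alpha_l,c_l)$, where $\alpha_l$ is real and $c_l$ is positive and bounded.

We require three conditions.

**(S1)** $\|\Delta\|^2+\sum_l|\alpha_l|\le C\omega$ on $P$.

**(S2)** For some stratification of $X$, every tangent Lipschitz field $U$ on $X$ satisfies $|U(u)\cdot\Delta|\le C(\operatorname{Lip}U)\,\omega$ on $P$.

**(S3)** $\Theta(u,u')+\sum_l\alpha_l\operatorname{ord}c_l=o(\omega)$ along every arc in $P$.

Elements of $P$ are called *steps*. The *action* of a step is

$$A=\sum_l\alpha_l\log(1/c_l).$$

It need not be a definable function. In the constructions below, a missing pair or a pair $(0,0)$ is read as $(0,1)$.

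A *loop* is a finite sequence of steps that starts at $z$ and ends at $z$, each step beginning where the previous one ends.

**Lemma 6.** *For every step family there is a constant $C$ such that every loop $\pi_1,\dots,\pi_T$ satisfies*

$$\Big|\sum_{k=1}^TA(\pi_k)\Big|\le C\sum_{k=1}^T\omega(\pi_k). \tag{12}$$

*Proof.* We use induction on $i=\dim X$. If $i=0$, then $u$ and $u'$ are constant along arcs, so $\Theta(u,u')=0$. By (S1) and (S3), Lemma 5 applies with $\beta_l=\alpha_l/\omega$. It gives $|A|\le C\omega$, and hence (12).

Let $i\ge1$. We shall construct a step family on a set of smaller dimension, and transform each loop into a loop of that family with the same total cost and the same total action.

*Step 1. Decomposition of $X$.* Apply Lemma 1 to $X$, the point $z$ and the strata in (S2). At each point of $X\setminus S^{i-1}$, the tangent space is the graph of a linear map over some coordinate $i$-plane, with norm at most a constant $C_N$. Partition $X\setminus S^{i-1}$ into finitely many definable parts, on each of which the plane is fixed and the linear map varies by at most $1/2$ in operator norm. Decompose each part into $C^1$ cells, putting the coordinates of its plane first.

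Let $M_1,\dots,M_q$ be the cells of dimension $i$. Each is open in $X$. Each is the graph of a $C^1$ map over an open set, whose derivative has norm at most $C_N$ and varies by at most $1/2$. The set

$$X_0=X\setminus(M_1\cup\dots\cup M_q)$$

is compact, contains $S^{i-1}$ and hence $z$, and has dimension less than $i$.

Stratify $X_0$ so that each of its strata lies in a stratum given by Lemma 1. Together with $M_1,\dots,M_q$, this gives a new stratification of $X$. Let $\mathcal U$ be the class of Lipschitz fields on $X$ tangent to it. The inequality in (S2) holds for all $U\in\mathcal U$.

The sets $X_\nu=X_0\cup M_1\cup\dots\cup M_\nu$ are compact. Suppose we have a family $P$ with endpoints in $X_\nu$, $\nu\ge1$, which satisfies (S1), (S3) and the inequality in (S2) for $U\in\mathcal U$. Steps 2–5 produce such a family with endpoints in $X_{\nu-1}$.

Write $\delta(a)=\operatorname{dist}(a,X_{\nu-1})$, and let $\hat a$ be a definably chosen point of $X_{\nu-1}$ nearest to $a$. Put $\kappa=1/(2+2C_N)$.

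*Step 2. Short steps.* We show that if $a\in M_\nu$ and both endpoints of a step are at distance less than $\kappa\delta(a)$ from $a$, then

$$\delta(a)\|\Delta\|\le C\omega. \tag{13}$$

Both endpoints lie in $M_\nu$. The domain of the graph $M_\nu$ contains the ball of radius $\kappa\delta(a)$ around the projection of $a$. Otherwise, lifting the segment to a nearest boundary point of the domain would give a point of $\overline{M_\nu}\setminus M_\nu\subset X_0$ within $\delta(a)/2$ of $a$.

By the mean value inequality on this ball, $\Delta$ is within $\|\Delta\|/2$ of the tangent space at $u$. So its orthogonal projection $v$ onto that space satisfies $\|v\|\ge\|\Delta\|/2$.

Since $\operatorname{dist}(u,X_0)\ge\delta(a)/2$, Lemma 1 extends the field equal to $v$ at $u$ and to zero on $X_0$ to a field $U\in\mathcal U$ with $\operatorname{Lip}U\le C\|v\|/\delta(a)$. Then (S2) gives $\|v\|^2\le C\|v\|\omega/\delta(a)$, which proves (13).

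*Step 3. The new family.* A new step is a tuple consisting of a point $a\in X_\nu$, old steps $\pi_0,\pi_1,\dots,\pi_m$ with $0\le m\le N+3$, and numbers $\lambda_1,\dots,\lambda_m>0$. Denote the data of $\pi_\mu$ by $u_\mu,u_\mu',\Delta_\mu,\omega_\mu$, and put

$$\bar u_\mu=\tfrac12(u_\mu+u'_\mu),\qquad a_1=u_0,\qquad a_2=u_0'.$$

For $\mu\ge1$ we require that $u_\mu$ and $u_\mu'$ be at distance less than $\kappa\delta(a)$ from $a$. We also require

$$\|a_1-a\|\le\kappa\delta(a)\le\|a_2-a\|, \tag{14}$$

$$\sum_{\mu\ge1}\lambda_\mu\Delta_\mu=a_1-a,\qquad\sum_{\mu\ge1}\lambda_\mu(\bar u_\mu-a)\cdot\Delta_\mu=\tfrac12\|a_1-a\|^2. \tag{15}$$

These tuples form a definable set $\tilde P$, a finite disjoint union over $m$.

Put $\lambda_0=1$. The new step goes from $\hat a$ to $\hat a_2$ and has cost

$$\tilde\omega=\sum_{\mu\ge0}\lambda_\mu\omega_\mu.$$

Its pairs are $(\lambda_\mu\alpha_l(\pi_\mu),c_l(\pi_\mu))$ for all $l$ and all $\mu\ge0$, together with

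$$\big(-\tfrac14\delta(a)^2,\ \delta(a)^2\big),\qquad\big(\tfrac14\delta(a_2)^2,\ \delta(a_2)^2\big). \tag{16}$$

Its action is therefore

$$\tilde A=\sum_{\mu\ge0}\lambda_\mu A(\pi_\mu)+\tfrac14\psi\big(\delta(a_2)^2\big)-\tfrac14\psi\big(\delta(a)^2\big). \tag{17}$$

*Step 4. Verification of (S1)–(S3).* By (13),

$$\delta(a)\sum_{\mu\ge1}\lambda_\mu\|\Delta_\mu\|\le C\tilde\omega. \tag{18}$$

With (14) and (15), this gives $\|a_1-a\|^2\le C\tilde\omega$. Also $\|a_2-a_1\|^2\le C\omega_0$. Hence $\delta(a)^2\le C\tilde\omega$ by (14), and $\delta(a_2)^2\le C\tilde\omega$ because $\delta$ is 1-Lipschitz. Thus

$$\text{the points }\hat a,\ a,\ a_1,\ a_2,\ \hat a_2\text{ are within }C\sqrt{\tilde\omega}\text{ of each other.} \tag{19}$$

Together with (S1) for the old steps, this proves (S1).

Let $U\in\mathcal U$ and $L=\operatorname{Lip}U$. By (15), (18) and the old (S2),

$$|U(a)\cdot(a_1-a)|\le\sum_{\mu\ge1}\lambda_\mu\big(|U(u_\mu)\cdot\Delta_\mu|+L\delta(a)\|\Delta_\mu\|\big)\le CL\tilde\omega.$$

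Also $|U(a_1)\cdot(a_2-a_1)|\le CL\omega_0$. The set $X_{\nu-1}$ is a union of strata to which $U$ is tangent, so the nearest point property gives

$$U(\hat a)\cdot(a-\hat a)=U(\hat a_2)\cdot(\hat a_2-a_2)=0.$$

By (19), replacing the argument of $U$ by $\hat a$ changes each of these four products by at most $CL\tilde\omega$. Adding them gives $|U(\hat a)\cdot(\hat a_2-\hat a)|\le CL\tilde\omega$, which is the inequality in (S2).

Now take an arc in $\tilde P$. We may assume that $m$ is constant on it. Suppose $m\ge1$, so that $\delta(a)>0$, and put $\rho=\operatorname{ord}\delta(a)$. Apply (7) with $\sigma=\delta(a)$ to $\bar u_\mu-a$ and to $a_1-a$. Using (15), (18) and (19), we obtain

$$\begin{aligned}
\sum_{\mu\ge1}\lambda_\mu\Theta(u_\mu,u'_\mu)
&=\partial a\cdot(a_1-a)+\sum_{\mu\ge1}\lambda_\mu\,\partial(\bar u_\mu-a)\cdot\Delta_\mu\\
&=\partial a\cdot(a_1-a)+\tfrac\rho2\|a_1-a\|^2+o(\tilde\omega)\\
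&=\Theta(a,a_1)+o(\tilde\omega).
\end{aligned} \tag{20}$$

If $m=0$, then $a_1=a$, and the equality of the first and last expressions is trivial.

For fixed $t$, the function $t'\mapsto\|a(t)-\hat a(t')\|^2$ is minimal at $t'=t$. Hence $\partial\hat a\cdot(a-\hat a)=0$, and (10) gives

$$\Theta(\hat a,a)=\tfrac14\partial\big(\delta(a)^2\big).$$

In the same way, $\Theta(a_2,\hat a_2)=-\frac14\partial(\delta(a_2)^2)$. By (11), (19) and (20),

$$\Theta(\hat a,\hat a_2)=\tfrac14\partial\big(\delta(a)^2\big)+\sum_{\mu\ge0}\lambda_\mu\Theta(u_\mu,u'_\mu)-\tfrac14\partial\big(\delta(a_2)^2\big)+o(\tilde\omega).$$

Each $\pi_\mu$ describes an arc in $P$, so the old (S3) applies to each term of the sum, with error $\lambda_\mu\,o(\omega_\mu)=o(\tilde\omega)$. By (7), the other two terms cancel the contributions of the pairs (16) up to $o(\tilde\omega)$. This proves (S3).

*Step 5. Transformation of loops.* Cut a loop into consecutive blocks as follows. A block starting at $a$ ends with the first step whose final point $a_2$ satisfies $\|a_2-a\|\ge\kappa\delta(a)$. Such a step exists because the loop ends at $z\in X_{\nu-1}$. Call this step $\pi_0$, and let $a_1$ be its initial point. Then (14) holds.

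To each earlier step of the block attach the vector

$$\big(\Delta,\ (\bar u-a)\cdot\Delta,\ \omega,\ A\big)\in\mathbb R^{N+3},\qquad\bar u=\tfrac12(u+u').$$

By telescoping, the first two components sum to $a_1-a$ and $\frac12\|a_1-a\|^2$. By Carathéodory's theorem for cones, the sum of these vectors is a positive combination of at most $N+3$ of them. The selected steps and coefficients satisfy (15).

We thus obtain an element of $\tilde P$ that goes from $\hat a$ to $\hat a_2$. Its cost is the total cost of the block. By (17), its action is the total action of the block plus $\frac14\psi(\delta(a_2)^2)-\frac14\psi(\delta(a)^2)$.

These new steps form a loop, and the added terms cancel when summed over the blocks. So the total cost and the total action are unchanged.

Repeating Steps 2–5 for $\nu=q,\dots,1$ gives a family with endpoints in $X_0$. By Lemma 1, every tangent Lipschitz field on $X_0$ extends to a member of $\mathcal U$, with its Lipschitz constant multiplied by at most $C$. Hence this is a step family on $X_0$, and the induction hypothesis gives (12). □

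We now apply Lemma 6 to the training process.

**Lemma 7.** *Let (B1) hold, let $K$ be a closed ball and let $z\in K$. There is a constant $C$ with the following property. Let $w^k,\dots,w^l\in K$ satisfy (4), and put*

$$e_i=E_{j_i}(w^i),\qquad\Delta_i=w^{i+1}-w^i,\qquad r_i=\|w^i-z\|.$$

*Then*

$$\Big|\psi(r_l^2)-\psi(r_k^2)+\sum_{i=k}^{l-1}\big(4\eta_i\psi(e_i)-\psi(\|\Delta_i\|^2)\big)\Big|\le C\Big(r_k^2+r_l^2+\sum_{i=k}^{l-1}\big(\eta_ie_i+\|\Delta_i\|^2\big)\Big). \tag{21}$$

*Proof.* Define a family on $K$ with three kinds of steps, omitting those of zero cost.

- A *training step* has parameters $(u,j,\eta)$, where $\eta\ge0$, $u\in K$ and $u'=u-\eta D_j(u)\in K$. Its cost is $\eta E_j(u)+\|\Delta\|^2$. Its pairs are $(\eta E_j(u),E_j(u))$ and $(-\frac14\|\Delta\|^2,\|\Delta\|^2)$.
- An *opening step* goes from $z$ to a point of $K$. Its cost is $\|\Delta\|^2$, and its pair is $(-\frac14\|\Delta\|^2,\|\Delta\|^2)$.
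- A *closing step* goes from a point of $K$ to $z$. Its cost is $\|\Delta\|^2$, and its pair is $(\frac14\|\Delta\|^2,\|\Delta\|^2)$.

The family is definable by Lemma 3, and (S1) is immediate. For (S2), use the stratification of Lemma 4. The inequality follows from (8) for training steps, and from $U(z)=0$ for the other steps.

Along an arc of training steps, $j$ is constant and $u$ is a $C^1$ curve in one region for small $t$. By (10) and Lemma 3,

$$\Theta(u,u')=-\eta\,\partial\big(E_j(u)\big)+\tfrac14\partial\|\Delta\|^2.$$

For opening and closing steps, $\Theta(u,u')$ equals $\frac14\partial\|\Delta\|^2$ and $-\frac14\partial\|\Delta\|^2$, respectively. In all three cases, (7) gives (S3).

Apply Lemma 6 to the loop $z\to w^k\to\dots\to w^l\to z$ and multiply by 4. Steps of zero cost do not move the point and contribute nothing to (21), so their omission is harmless. □

### 4.3 Proofs of Theorems 1 and 2

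*Proof of Theorem 2.* Choose a closed ball $K$ centred at $z$ on which $\bar\eta\|Y_j\|^2\le2(1-\theta)$ and $E_j\le1$ for all $j$. We use $e_i$ and $\Delta_i$ as in Lemma 7. If $w^i\in K$, then (2) and (4) give

$$\|\Delta_i\|^2=\sigma_ie_i,\qquad\sigma_i=2\eta_i^2\|Y_{j_i}(w^i)\|^2\le4(1-\theta)\eta_i.$$

Moreover, $\psi(\sigma_ie_i)=\sigma_i\psi(e_i)+e_i\psi(\sigma_i)$, where $\psi(e_i)\ge0$ and $\psi(\sigma_i)\le\sqrt{\sigma_i}\le C\eta_i$. Therefore

$$4\eta_i\psi(e_i)-\psi(\|\Delta_i\|^2)\ge4\theta\eta_i\psi(e_i)-C\eta_ie_i,\qquad\|\Delta_i\|^2\le4\eta_ie_i. \tag{22}$$

Take any $z'\in K$ and put $r_i=\|w^i-z'\|$. If $w^k,\dots,w^l\in K$, then Lemma 7 at the point $z'$ and (22) give

$$\psi(r_l^2)+4\theta\sum_{i=k}^{l-1}\eta_i\psi(e_i)\le\psi(r_k^2)+C_{z'}\Big(r_k^2+r_l^2+\sum_{i=k}^{l-1}\eta_ie_i\Big). \tag{23}$$

We first prove (6). Take $z'=z$ and $k=0$, and suppose that $r_i\le2r$ for all $i<l$. The outputs are Lipschitz and $y^j(z)=O^j$, so $e_i\le Cr^2$ for $i<l$. By (22), $r_l\le Cr$. In particular, $w^0,\dots,w^l\in K$ if $r$ is small.

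With $\ell=\log(1/r^2)$, these bounds imply

$$\psi(e_i)\ge(\ell-C)e_i,\qquad\psi(r_l^2)\ge(\ell-C)r_l^2.$$

Substitution in (23) yields

$$(\ell-C)\Big(r_l^2+4\theta\sum_{i<l}\eta_ie_i\Big)\le(\ell+C)r^2,$$

with $C$ independent of $l$ and $r$. For all sufficiently small $r$, this is (6) at the index $l$, and it also gives $r_l\le2r$. By induction, (6) holds at every index and all iterates lie in $K$.

We now prove convergence. By (6), $\sum\eta_ie_i<\infty$, so $\Delta_i\to0$ by (22). Let $z'\in K$ be an accumulation point, and use (23) for this point:

$$\psi(r_l^2)-C_{z'}r_l^2\le\psi(r_k^2)+C_{z'}\Big(r_k^2+\sum_{i\ge k}\eta_ie_i\Big),\qquad l\ge k.$$

The right side tends to zero along a subsequence of $k$. Hence

$$\limsup_{l\to\infty}\big(\psi(r_l^2)-C_{z'}r_l^2\big)\le0.$$

Since $\psi(t)>C_{z'}t$ on $(0,e^{-C_{z'}})$, the sequence $r_l^2$ has no accumulation point in this interval. Its increments tend to zero, so its accumulation points form an interval, which contains $0$. Therefore $r_l\to0$, that is, $w^l\to z'$.

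Finally, if $E_j(z')>0$, then $\sum\eta_ie_i<\infty$ forces $\sum_{k:\,j_k=j}\eta_k<\infty$. □

*Proof of Theorem 1.* Choose $\bar\eta>\limsup\eta_k$ with $\bar\eta\Lambda(w^*)<2$, and take $z=w^*$ in Theorem 2. By (B2), there is an iterate within $r_0$ of $w^*$ from which on all rates are at most $\bar\eta$.

If this iterate equals $w^*$, the sequence stays there, because all $D_j(w^*)=0$. Otherwise, apply Theorem 2 with this iterate as the initial point. In both cases the sequence converges and the series in (5) is finite. The limit must be the accumulation point $w^*$.

Near $w^*$, (2) gives $\|E_w\|\le C\sqrt E$. This proves the weak convergence. □

### 4.4 Proof of Theorem 3

*Proof of (a).* The weak convergence follows from a standard argument of stochastic approximation (compare [19]), which we include for completeness.

The maps $D_j$ are now locally Lipschitz. Write $v_m=w^{mJ}$ and $\tau_m=\eta_{mJ}$. Within a cycle the weights move by $O(\tau_m)$, and each pattern occurs once. Hence

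$$v_{m+1}=v_m-\tau_mE_w(v_m)+O(\tau_m^2),\qquad E(v_{m+1})=E(v_m)-\tau_m\|E_w(v_m)\|^2+O(\tau_m^2). \tag{24}$$

The stationary points in a closed ball containing $\Omega$ form a definable set, and $E$ is constant on each stratum of this set. So $E$ has finitely many stationary values on $\Omega$.

Suppose that $E(v_m)$ does not converge. Choose a nontrivial compact interval $I$ that lies strictly between its lower and upper limits and contains no stationary value. By (24), for large $m$ the error decreases whenever $E(v_m)\in I$. Its increments tend to zero, so it cannot pass from below $I$ to above $I$ at late times. This is a contradiction. Thus $E(v_m)$ has a limit $E^*$.

Suppose that $\|E_w(v_m)\|\ge2\varepsilon$ for infinitely many $m$. Since $E_w$ is Lipschitz and $\sum\tau_m=\infty$, each such late index starts a run of cycles in which $\|E_w\|\ge\varepsilon$ and whose rates sum to at least $\varepsilon/C$. By (24), the error drops by at least $\varepsilon^3/(2C)$ during this run. This contradicts the convergence of $E(v_m)$. Since $\tau_m\to0$, we conclude that $E_w(w^k)\to0$ and $E(w^k)\to E^*$.

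If $E^*=0$, then (B2) and (B3) hold, and Theorem 1 gives strong convergence.

If $E^*>0$, we argue as in [1, 2]. The accumulation set lies in $\Omega_0^+$. It is connected, because the sequence is bounded and its increments tend to zero. Its coordinate projections are therefore intervals, and by assumption they are single points. □

*Proof of (b).* If $\liminf E(w^k)=0$, compactness gives (B2), and Theorem 1 applies.

Conversely, suppose $w^k\to w^*$. In infinitely many cycles the rate exceeds a fixed positive number, and each of these cycles uses every pattern. Since $w^{k+1}-w^k\to0$, we get $D_j(w^*)=0$ for all $j$.

The part of $Y_j(w^*)$ corresponding to $d$ is a value of $f'$ times a vector of values of $h$, so it is nonzero. By (2), $y^j(w^*)=O^j$ for every $j$. Hence $E(w^k)\to0$. □

## 5 Conclusion

For piecewise analytic activations, one zero-error accumulation point forces strong convergence of online backpropagation. This holds for every order of the patterns and all rates below the sharp bound $2/\Lambda(w^*)$. In this case the assumptions of [1] on square summability, boundedness and the stationary set can all be dropped, and no nondegeneracy condition takes their place.

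The results have three limits. Assumption (B1) allows nonsmooth activations, but it does not contain all the activations with locally Lipschitz derivative treated in [1]. The constants in Theorem 2 are not explicit. For runs whose error stays positive, Theorem 3(a) keeps a condition on the stationary set, and we make no claim beyond it.
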